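\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\begin{document}

\title{On the Index Sets of Convolution Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ramanujan's asymptotic series for Poisson expectations extends to families of nonnegative random variables with moment generating functions $e^{xg(s)}$. The values of $x$ for which such a power exists form a closed additive semigroup, known as the J{\o}rgensen set. We show that there is no other restriction: every closed subsemigroup of $[0,\infty)$ containing $0$ and $1$ is the J{\o}rgensen set of a law on the nonnegative integers. The law can have an entire moment generating function and share any finite number of moments with the Poisson. Laws with densities and symmetric laws realize the same sets, while bounded nondegenerate laws realize exactly those contained in a lattice. With $r$ convolution parameters, every closed subsemigroup of $[0,\infty)^r$ containing $0$ occurs.
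\end{abstract}

\section{The Convolution Parameter in Ramanujan's Series}
For functions whose derivatives are bounded like those of a power, the main theorem of Yu \cite{Y} takes the following form.

\begin{theorem}
\label{yu}
Let $\Omega\subset[0,\infty)$ be unbounded, and let $U_x,\ x\in\Omega,$ be nonnegative random variables with
\begin{equation}
\label{mgf}
Ee^{sU_x}=e^{xg(s)}
\end{equation}
in a fixed neighborhood of $s=0$, where $g'(0)=1$. Let $M\geq 1$, and let $\phi$ be a polynomially bounded Borel function with $\phi^{(n)}(x)=O(x^{\alpha-n})$ as $x\to\infty$, for $1\leq n\leq 2M$. Then, as $x\to\infty$ in $\Omega$,
\begin{equation}
\label{series}
E\phi(U_x)=\sum_{n=0}^{2M-2}E(U_x-x)^n\,\frac{\phi^{(n)}(x)}{n!}+O\left(x^{\alpha-M}\right).
\end{equation}
\end{theorem}

The Poisson case $g(s)=e^s-1$ is Ramanujan's (\cite{B}, Chapter 3, Entry 10). The set $\Omega$ is left unspecified in Theorem \ref{yu}. It may be all of $[0,\infty)$ for the Poisson and gamma families, but is at most an arithmetic progression for the binomial. Our purpose is to find all the sets over which a convolution parameter can range.

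Let $X$ have a finite moment generating function (mgf) $e^{g(s)}$ near $s=0$. The {\it J{\o}rgensen set} $\Lambda(X)$ consists of all $x\geq 0$ for which some random variable $U_x$ satisfies (\ref{mgf}) near $s=0$. Apart from $0$, it is the index set of the exponential dispersion model generated by $X$; see J{\o}rgensen \cite{J} and Casalis and Letac \cite{CL}. Throughout, a {\it semigroup} is a set that contains $0$ and is closed under addition. It is well known that $\Lambda(X)$ is a closed semigroup containing $1$. Indeed, independent variables can be added, and limits can be taken by the method of moments, the moments of $U_x$ being polynomials in $x$. Also, $\Lambda(X)=[0,\infty)$ exactly when $X$ is infinitely divisible.

Between the binomial and the infinitely divisible cases, $\Lambda(X)$ is usually hard to compute. The best known example is multivariate: for Wishart matrices of order $n$, Gindikin \cite{G} found the set
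$$\left\{0,\tfrac12,\ldots,\tfrac{n-1}{2}\right\}\cup\left[\tfrac{n-1}{2},\infty\right).$$
Letac, Malouche and Maurer \cite{LMM} treat the sum of a negative binomial and a Bernoulli variable, and Ben Salah and Masmoudi \cite{BM} the sum of a gamma and a Bernoulli variable. Scott and Sokal \cite{SS} study the corresponding question for inverse powers of combinatorially defined polynomials. These works start from a law and seek its set. We know of no earlier answer to the converse question of which sets are possible.

One might expect hidden constraints, because convolution smooths. It is not clear, for instance, that a law can have a power of order $\sqrt2$ without having all large powers. We show in Section 2 that no such constraints exist. Section 3 contains the main construction, and Section 4 completes the proofs.

Informally, the idea is this. Let $f$ be a probability generating function (pgf) whose powers $f^x,\ x\in\Lambda,$ are pgfs, and suppose we wish to destroy a power $u\notin\Lambda$. Adding a term $z^Nh(z)$ to $\log f$ adds $xz^Nhf^x$ to $f^x$, to first order. So we want $hf^x$ to have nonnegative coefficients for nonzero $x\in\Lambda$, but not for $x=u$. This is impossible if the law $f^u$ is a mixture of translates of those laws $f^x$. Now $u-x\notin\Lambda$ whenever $x\in\Lambda$. If the smaller powers $u-x$ have already been destroyed, then no single $x$ yields such a mixture, although several together might. We remove that possibility by passing to many independent coordinates which share one value of $x$. The law of large numbers then provides a test of $u$ against all the $x$ at once, and this test supplies $h$.

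\section{Realizing a Given Semigroup}
\begin{theorem}
\label{main}
A subset $\Lambda$ of $[0,\infty)$ is a J{\o}rgensen set if and only if it is a closed semigroup containing $1$. More precisely, given such a set and an integer $m\geq 1$, there is an entire function $g$ with
\begin{equation}
\label{match}
g(s)=e^s-1+O\left(s^{m+1}\right),\quad s\to 0,
\end{equation}
such that, for real $x$, the function $e^{xg(s)}$ agrees with an mgf near $s=0$ if and only if $x\in\Lambda$. For $x\in\Lambda$ it is the mgf of a law on the nonnegative integers.
\end{theorem}

By (\ref{match}), the first $m$ moments of $U_x$ are those of ${\rm Po}(x)$. If $m\geq 2M-2$, then (\ref{series}) is Ramanujan's own formula, with the same coefficients. Thus no finite part of his series places any restriction on the index set.

The phenomenon is not confined to discrete laws. It occurs arbitrarily close, in total variation, to every infinitely divisible law with an mgf.

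\begin{theorem}
\label{near}
Let $Z$ be infinitely divisible with a finite mgf near zero. Let $\Lambda\subset[0,\infty)$ be a closed semigroup containing $1$, and let $\eta>0$. There is a nonnegative integer-valued $Y$, with a finite mgf near zero and $P(Y\neq 0)\leq\eta$, such that
$$\Lambda(Z+Y)=\Lambda(Z+Y-Y')=\Lambda,$$
where $Z,Y,Y'$ are independent and $Y'$ is distributed as $Y$.
\end{theorem}

Boundedness imposes one further condition, and only one.

\begin{theorem}
\label{bounded}
A semigroup $\Lambda\subset[0,\infty)$ containing $1$ is the J{\o}rgensen set of a bounded nondegenerate random variable if and only if $\Lambda\subset q^{-1}\mathbb{Z}$ for some positive integer $q$. The variable can then be chosen to take finitely many nonnegative integer values.
\end{theorem}

Some families, such as the Riesz distributions on a symmetric cone (\cite{FK}, Chapter VII), have several convolution parameters. The answer is the same in that setting.

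\begin{theorem}
\label{multi}
Let $\Lambda\subset[0,\infty)^r$ be a closed semigroup. There are entire functions $\psi_1,\ldots,\psi_r$, with real Taylor coefficients and $\psi_i(0)=0$, such that for $x\in\mathbb{R}^r$ the Taylor coefficients of
$$\exp\left(x_1\psi_1(z)+\cdots+x_r\psi_r(z)\right)$$
are all nonnegative if and only if $x\in\Lambda$.
\end{theorem}

If $\Lambda$ contains the unit vectors, then the functions $f_i=e^{\psi_i-\psi_i(1)}$ are pgfs, and $f_1^{x_1}\cdots f_r^{x_r}$ is a pgf exactly when $x\in\Lambda$.

{\bf Example 1} Each of the following is the J{\o}rgensen set of a law on the nonnegative integers.
\begin{itemize}
\item
The set $\{j+k\sqrt2:\ j,k=0,1,\ldots\}$. Its gaps shrink to zero, yet it contains no interval.
\item
The set $\bigcup_{k\geq0}[k,\,k+k/J]$, for an integer $J\geq 2$. It has $J-1$ separate intervals of positive length before the half-line $[J,\infty)$.
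\item
The semigroup generated by the Cantor set $\{1+\sum_{j\geq1}\epsilon_j2^{-j!}:\ \epsilon_j=0,1\}$. For each $n$, sums of $k$ generators are covered by $(k+1)^n$ intervals of length $2k\cdot2^{-(n+1)!}$. This J{\o}rgensen set is therefore uncountable and of Hausdorff dimension zero.
\end{itemize}
In each case, taking $m=4$, we get a family that satisfies Ramanujan's formula
$$E\sqrt{U_x}=\sqrt{x}\left(1-\frac{1}{8x}-\frac{7}{128x^2}+O\left(x^{-3}\right)\right)$$
on the given set and does not exist anywhere else.

{\bf Example 2} Let $\Lambda$ be as in Theorem \ref{near}.
\begin{itemize}
\item
If $Z$ is gamma, then $Z+Y$ has a density on $(0,\infty)$ and J{\o}rgensen set $\Lambda$.
\item
If $Z$ is standard normal, then $Z+Y-Y'$ has a symmetric, positive, real-analytic density. The proof shows that its characteristic function $\varphi$ is positive, and that $\varphi^x,\ x\geq 0,$ is positive definite exactly when $x\in\Lambda$.
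\end{itemize}

{\bf Example 3} The Wallach set of a kernel $e^{\theta(z,w)}$ is the set of $x$ for which $e^{x\theta(z,w)}$ is positive semidefinite. For the Bergman kernel of an irreducible bounded symmetric domain it has the same shape as Gindikin's set (see \cite{FK}, Chapter XIII, for tube domains). A kernel $\sum_kc_k(z\bar w)^k$ is positive semidefinite exactly when all $c_k\geq0$. So Theorem \ref{multi} shows that every closed semigroup in $[0,\infty)$ is the Wallach set of a rotation-invariant kernel $e^{\psi(z\bar w)}$ on the complex plane.

{\bf Example 4} Let $\Sigma$ be a semigroup of nonnegative integers that omits only finitely many of them. The proof of Theorem \ref{bounded} gives a real polynomial $p$ such that $p^n$ has nonnegative coefficients if and only if $n\in\Sigma$. Michelen and Sahasrabudhe \cite{MS} characterize the polynomials whose high powers have nonnegative coefficients. We see that among the low powers, every pattern compatible with multiplication occurs.

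\section{Excluding One Exponent}
We write $[z^k]F$ for the coefficient of $z^k$ in $F$. The notation $F\succeq0$ means that all coefficients are nonnegative, and $F\succeq_d0$ that those of degree at most $d$ are. For $x\in\mathbb{R}^r$ put $\sigma(x)=\sum x_i$ and $|x|=\sum|x_i|$. A {\it linear family} is a linear map $x\mapsto p_x$ from $\mathbb{R}^r$ to the real polynomials in $z$ with zero constant term. It {\it excludes} a point $u$ if $e^{p_u}$ has a negative coefficient. This section is devoted to the following result.

\begin{proposition}
\label{prop}
Let $\Lambda\subset[0,\infty)^r$ be a closed semigroup and let $y\in\mathbb{R}^r\setminus\Lambda$. Some linear family $p$ excludes $y$ and satisfies $e^{p_x}\succeq0$ for all $x\in\Lambda$.
\end{proposition}

The first lemma shows that only finitely many coefficients need to be controlled. It is in the spirit of L\'evy \cite{L}, who found that $e^p\succeq0$ is possible for a polynomial $p$ with a negative coefficient. Put
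$$v_d(z)=\sum_{j=d+1}^{2d+1}\frac{z^j}{j}.$$

\begin{lemma}
\label{complete}
Given $d\geq1$ and $0<a\leq b$, there is $\epsilon>0$ with the following property. If $p(z)=\sum_{j=1}^dc_jz^j$ is real, $\sum j|c_j|\leq\epsilon$ and $e^p\succeq_d0$, then $e^{p+tv_d}\succeq0$ for all $t\in[a,b]$.
\end{lemma}
{\bf Proof.} Let $P_k=[z^k]e^{p+tv_d}$, with $P_k=0$ for $k<0$. Then $P_0=1$, and $P_k\geq0$ for $k\leq d$. Differentiation gives
\begin{equation}
\label{rec}
kP_k=tS_k+\sum_{j=1}^djc_jP_{k-j},\qquad S_k=\sum_{j=d+1}^{2d+1}P_{k-j}.
\end{equation}
We show by induction that
\begin{equation}
\label{claim}
0\leq tS_k/2\leq kP_k\leq2tS_k,\quad k>d.
\end{equation}
For $d<k\leq2d+1$ we have $S_k=P_0+\cdots+P_{k-d-1}\geq1$, while the first sum in (\ref{rec}) is $O(\epsilon)$ uniformly in $p$ and $t$. Hence (\ref{claim}) holds in this range if $\epsilon$ is small.

Let $k>2d+1$ and $1\leq j\leq d$. All earlier coefficients are nonnegative, so $S_{k-j}\leq S_k+S_{k-d-1}$ and $P_{k-d-1}\leq S_k$. Using (\ref{claim}) first at $k-j$ and then at $k-d-1$, we get
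$$(k-j)P_{k-j}\leq2tS_k+2tS_{k-d-1}\leq2tS_k+4(k-d-1)S_k.$$
Thus $0\leq P_{k-j}\leq(2b+4)S_k$. If $\epsilon(2b+4)\leq a/2$, then (\ref{rec}) gives $|kP_k-tS_k|\leq tS_k/2$, and (\ref{claim}) follows.

\medskip
The second lemma combines several families without losing their negative coefficients.

\begin{lemma}
\label{combine}
Let $p^{(1)},p^{(2)},\ldots$ be a finite or infinite sequence of linear families. Suppose $[z^{k_i}]\exp(p^{(i)}_x)<0$ for all $x$ in a compact set $L_i$. Let $\mathcal{F}$ be a set of linear families with uniformly bounded degrees and coefficients, and let $\eta>0$. There are positive integers $N_i$ such that
\begin{equation}
\label{psi}
\psi_x(z)=\sum_ip_x^{(i)}\left(\left(\frac{z}{4i}\right)^{N_i}\right)
\end{equation}
converges locally uniformly in the plane, $|\psi_x(z)|\leq\eta|x|$ for $|z|\leq2$, and
$$[z^{k_iN_i}]\exp(f_x+\psi_x)<0\quad\mbox{for all }i,\ x\in L_i,\ f\in\mathcal{F}.$$
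\end{lemma}
{\bf Proof.} Suppose $N_1,\ldots,N_{i-1}$ have been chosen. Add the first $i-1$ terms of (\ref{psi}) to $f_x$, and call the exponential of the result $A(z)=\sum A_nz^n$. Then $A_0=1$, and $A$ is bounded on $|z|=8i$ uniformly in $x\in L_i$ and $f\in\mathcal{F}$. Hence $A_n(4i)^n=O(2^{-n})$. Write $k=k_i$ and $P_j(x)=[z^j]\exp(p_x^{(i)})$. If the $i$th term is included with $N_i=N$, the coefficient of $z^{kN}$ becomes
$$(4i)^{-kN}\sum_{j=0}^kP_{k-j}(x)A_{jN}(4i)^{jN}=(4i)^{-kN}\left(P_k(x)+O(2^{-N})\right).$$
For large $N$ this is negative for all $x\in L_i$ and $f\in\mathcal{F}$. Choose such an $N_i$, so large that the $i$th term is also at most $2^{-i}\eta|x|$ in modulus on $|z|\leq2i$. Require in addition $N_i>k_lN_l$ for $l<i$, so that the coefficients fixed earlier do not change. All the assertions follow.

\medskip
Next we replace $\Lambda$ by a semigroup with simpler generators.

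\begin{lemma}
\label{generators}
In the setting of Proposition \ref{prop}, there are a closed convex cone $W\subset[0,\infty)^r$, possibly $\{0\}$, and a nonempty compact set $K\subset[0,\infty)^r\setminus\{0\}$, such that the semigroup $\Gamma$ generated by $W\cup K$ contains $\Lambda$ but not $y$.
\end{lemma}
{\bf Proof.} Take $R>|y|$, and take $\delta\in(0,R)$ so that $r\delta$ is less than the distance from $y$ to $\Lambda$ in the norm $|\cdot|$. Let $W$ be the closed convex cone generated by $\{x\in\Lambda:|x|\leq\delta\}$, and let
$$K=\{x\in\Lambda:\delta\leq|x|\leq R\}\cup\{x\in[0,\infty)^r:R\leq|x|\leq2R\}.$$
Any $x\in[0,\infty)^r$ with $|x|\geq R$ is an integer multiple of a point of $K$, so $\Lambda\subset\Gamma$. By Carath\'eodory's theorem, a nonnegative combination of generators of $W$ can be written with at most $r$ of them. Rounding its coefficients down gives a point of $\Lambda$ within distance $r\delta$. So every point of $W+\Lambda$ is within distance $r\delta$ of $\Lambda$, and $y\notin W+\Lambda$. But every point of $\Gamma$ of norm less than $R$ lies in $W+\Lambda$. Hence $y\notin\Gamma$.

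\medskip
Fix such $W$ and $K$. Call a linear family $p$ {\it admissible} if
$$p_x\succeq0\ \mbox{ for }x\in W,\qquad e^{p_x}\succeq0\ \mbox{ for }x\in K.$$
Then $e^{p_x}\succeq0$ for all $x\in\Gamma$. Admissibility is preserved by addition and by the substitutions $z\mapsto cz^N$ with $c>0$. Call a point {\it excludable} if some admissible family excludes it.

The next lemma is the main step. The device of separating hypotheses by the empirical distribution is classical; see Hoeffding and Wolfowitz \cite{HW}.

\begin{lemma}
\label{key}
If $u\notin W$ and $u-x$ is excludable for every $x\in K$, then $u$ is excludable.
\end{lemma}
{\bf Proof.} A coefficient that is negative at one point is negative nearby. By the compactness of $u-K$ and Lemma \ref{combine} with $\mathcal{F}=\{0\}$, there are a single admissible family $p$ and an integer $d$ such that
\begin{equation}
\label{hyp}
e^{p_{u-x}}\succeq_d0\quad\mbox{fails for every }x\in K.
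\end{equation}
Let $P_k(x)=[z^k]e^{p_x}$, with $P_k=0$ for $k<0$. We may assume that all $P_k(u)\geq0$, since otherwise $p$ excludes $u$.

{\it Step 1: a test of $u$ against $K$.} For $x\in K\cup\{u\}$ and $0\leq j\leq d$, let $\pi_{x,j}$ be the probability vector proportional to $(P_{k-j}(x))_{k=0}^d$. It is well defined and continuous in $x$, because $P_0=1$. Put $\pi=\pi_{u,0}$, and let $C_x$ be the convex hull of $\pi_{x,0},\ldots,\pi_{x,d}$.

If $\pi\in C_x$ for some $x\in K$, then $e^{p_u}\equiv c(z)e^{p_x}\pmod{z^{d+1}}$ for a polynomial $c\succeq0$. Dividing by $e^{p_x}$ contradicts (\ref{hyp}). Thus the compact set $\bigcup_{x\in K}C_x$ has Euclidean distance $2\delta>0$ from $\pi$.

For a large integer $n$, put $B=\{0,\ldots,d\}^n$. Let $\hat\pi(\gamma)$ be the empirical distribution of the $n$ coordinates of $\gamma\in B$, and let
$$A=\{\gamma\in B:\ \|\hat\pi(\gamma)-\pi\|<\delta\}.$$
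For $\beta\in B$, let $\Pi_{x,\beta}$ be the product of the laws $\pi_{x,\beta_1},\ldots,\pi_{x,\beta_n}$. Under any product law, $E\|\hat\pi-E\hat\pi\|^2\leq1/n$. The mean $E\hat\pi$ lies in $C_x$ under $\Pi_{x,\beta}$, and equals $\pi$ under $\Pi_{u,0}$. By Chebyshev's inequality,
\begin{equation}
\label{cheb}
\Pi_{x,\beta}(A)\leq\frac{1}{n\delta^2}\quad(x\in K,\ \beta\in B),\qquad\Pi_{u,0}(A)\geq1-\frac{1}{n\delta^2}.
\end{equation}

Since $u\notin W$, there is a linear form $\ell$ with $\ell\geq0$ on $W$ and $\ell(u)<0$. Define, linearly in $x\in\mathbb{R}^r$,
$$T_x(\gamma)=\begin{cases}\ell(x),&\gamma\in A,\\ \sigma(x),&\gamma\in B\setminus A.\end{cases}$$
Then $T_x\geq0$ for $x\in W$. On $K$, the form $\ell$ is bounded and $\sigma$ has a positive lower bound. By (\ref{cheb}) we can therefore fix $n$ so that
\begin{equation}
\label{signs}
\int T_x\,{\rm d}\Pi_{x,\beta}>0\quad(x\in K,\ \beta\in B),\qquad\int T_u\,{\rm d}\Pi_{u,0}<0.
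\end{equation}

{\it Step 2: from the test to a polynomial.} Let $w=(w_1,\ldots,w_n)$ and ${\bf d}=(d,\ldots,d)$, and put
$$G_x(w)=\prod_{i=1}^ne^{p_x(w_i)},\qquad h_x(w)=\sum_{\gamma\in B}T_x(\gamma)w^{{\bf d}-\gamma}.$$
For $\beta\in B$,
$$[w^{{\bf d}-\beta}]\,h_xG_x=\sum_{\gamma\in B}T_x(\gamma)\prod_{i=1}^nP_{\gamma_i-\beta_i}(x).$$
When $x\in K\cup\{u\}$, this is a positive multiple of $\int T_x\,{\rm d}\Pi_{x,\beta}$. By (\ref{signs}), $[w^\alpha]h_xG_x>0$ for $x\in K$ and $\alpha\in B$, while $[w^{\bf d}]h_uG_u<0$.

Now go through the multi-indices $\alpha\notin B$ with $|\alpha|\leq nd$, in order of increasing $|\alpha|$. At each one add $c_\alpha\sigma(x)w^\alpha$ to $h_x$, with $c_\alpha>0$ so large that $[w^\alpha]h_xG_x\geq0$ on $K$. The only other coefficients of $h_xG_x$ that change have larger degree and lie outside $B$. Afterwards $h_x$ is still linear in $x$, has nonnegative coefficients for $x\in W$, and satisfies
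\begin{equation}
\label{several}
[w^\alpha]h_xG_x\geq0\quad(x\in K,\ |\alpha|\leq nd),\qquad[w^{\bf d}]h_uG_u<0.
\end{equation}

{\it Step 3: back to one variable.} Let $\kappa=nd+1$, $N_i=\kappa^{n+1}+\kappa^i$ for $1\leq i\leq n$, and $D=d\sum N_i$. If $|\alpha|\leq nd$, the digits of $\sum\alpha_iN_i$ in base $\kappa$ are $|\alpha|,\alpha_n,\ldots,\alpha_1,0$. If $|\alpha|>nd$, then $\sum\alpha_iN_i\geq\kappa^{n+2}>D$. So $\sum\alpha_iN_i\leq D$ forces $|\alpha|\leq nd$, and $\sum\alpha_iN_i=D$ forces $\alpha={\bf d}$. Put
$$\Phi_x(z)=\sum_{i=1}^np_x(z^{N_i}),\qquad H_x(z)=h_x(z^{N_1},\ldots,z^{N_n}).$$
The family $\Phi$ is admissible, $H_x\succeq0$ on $W$, and (\ref{several}) gives
$$H_xe^{\Phi_x}\succeq_D0\quad(x\in K),\qquad[z^D]H_ue^{\Phi_u}<0.$$

Let $d'=2D+1$ and $c>0$. Let $\tilde p_x$ be $\Phi_x+cz^{D+1}H_x$ with all terms of degree above $d'$ deleted. This is a linear family, and
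$$e^{\tilde p_x}\equiv e^{\Phi_x}+cz^{D+1}H_xe^{\Phi_x}\pmod{z^{d'+1}}.$$
Hence $\tilde p_x\succeq0$ on $W$ and $e^{\tilde p_x}\succeq_{d'}0$ on $K$. For large $c$ we also have $[z^{d'}]e^{\tilde p_u}<0$. By Lemma \ref{complete}, with $[a,b]\supset\sigma(K)$, the family
$$\tilde p_x(\rho z)+\sigma(x)v_{d'}(z)$$
is admissible for small $\rho>0$. At $x=u$, the coefficient of $z^{d'}$ in its exponential is $\rho^{d'}[z^{d'}]e^{\tilde p_u}<0$. So $u$ is excludable.

\medskip
{\bf Proof of Proposition \ref{prop}.} Let $a=\min_K\sigma>0$. We show by induction on $j\geq0$ that every $u\notin\Gamma$ with $\sigma(u)<ja$ is excludable. For $j=0$, use the family $p_x=\sigma(x)z$. Suppose $u\notin\Gamma$ and $\sigma(u)<(j+1)a$. For $x\in K$ we have $\sigma(u-x)<ja$, and $u-x\notin\Gamma$ because $\Gamma$ is a semigroup. Since also $u\notin W$, Lemma \ref{key} completes the induction. In particular $y$ is excludable, and the proposition follows from $\Lambda\subset\Gamma$.

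\section{Proofs of Theorems \ref{main}--\ref{multi}}
Let $\Lambda\subset[0,\infty)^r$ be a closed semigroup. By Proposition \ref{prop}, continuity and Lindel\"of's theorem, we can cover $\mathbb{R}^r\setminus\Lambda$ by closed balls $L_1,L_2,\ldots$ and find linear families $p^{(i)}$ and integers $k_i$ with
\begin{equation}
\label{cover}
\exp(p^{(i)}_x)\succeq0\quad(x\in\Lambda),\qquad[z^{k_i}]\exp(p^{(i)}_x)<0\quad(x\in L_i).
\end{equation}

We also use the following standard fact. Suppose $g$ is analytic in a vertical strip about the imaginary axis, and $e^{xg(it)}$ is the Fourier transform of a finite signed measure $\mu_x$ of total mass one. Then
\begin{equation}
\label{unique}
e^{xg}\mbox{ agrees with an mgf near zero}\iff\mu_x\geq0.
\end{equation}
Indeed, agreement near zero extends analytically to the imaginary axis, and Fourier transforms determine measures. Conversely, a law whose characteristic function is analytic at zero has the corresponding mgf.

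\medskip
{\bf Proof of Theorem \ref{multi}.} Apply Lemma \ref{combine} to (\ref{cover}) with $\mathcal{F}=\{0\}$. The resulting $\psi_x$ is entire and linear in $x$. If $x\notin\Lambda$, then $e^{\psi_x}$ has a negative coefficient. If $x\in\Lambda$, it is a limit of products of series with nonnegative coefficients.

\medskip
{\bf Proof of Theorem \ref{main}.} Necessity was noted in Section 1. If $\Lambda$ has arbitrarily small positive elements, then $\Lambda=[0,\infty)$ and we take $g(s)=e^s-1$. Otherwise $\Lambda\subset\{0\}\cup[a,\infty)$ for some $a>0$.

We first make room to adjust $m$ cumulants. By continuity there is $\theta>0$ such that
$$\exp\Big(x\Big[z+\sum_{j=1}^mt_jz^j\Big]\Big)\succeq_m0,\quad x\in[a,2a],\ |t_j|\leq\theta.$$
Apply Lemma \ref{complete} after replacing $z$ by $cz$ with $c$ small, and then undo the scaling. This gives a polynomial $V(z)=v_m(z/c)$, independent of the $t_j$, such that
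$$\exp\Big(x\Big[z+\sum_{j=1}^mt_jz^j+V(z)\Big]\Big)\succeq0$$
for $x\in[a,2a]$, and hence for all $x\geq a$. For $\rho\in(0,1)$, replace $z$ by $\rho z$ and multiply by $e^{x(1-\rho)z}$. We find that
\begin{equation}
\label{room}
e^{f_x}\succeq0\ \mbox{ for }x\geq a,\qquad\mbox{where }f_x(z)=x[z+V(\rho z)-Q(z)],
\end{equation}
whenever $Q$ is a real polynomial of degree at most $m$, with $Q(0)=0$ and all coefficients at most $\theta\rho^m$ in modulus. Let $\mathcal{F}$ be the set of these families $f$.

For an entire function $F$, let $Q_F$ be its Taylor polynomial of degree $m$ at $z=1$, minus the value of that polynomial at $z=0$. By Cauchy's estimates the coefficients of $Q_F$ are at most $C_m\max_{|z|\leq2}|F(z)|$ in modulus. Since $V(z)=O(z^{m+1})$, we can fix $\rho$ and then $\eta>0$ with
$$C_m\Big(\max_{|z|\leq2}|V(\rho z)|+\eta\Big)\leq\theta\rho^m.$$
Apply Lemma \ref{combine} to (\ref{cover}) with these $\mathcal{F}$ and $\eta$, and write $\psi_x=x\psi$. Set
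$$F(z)=V(\rho z)+\psi(z),\qquad\Psi(z)=z+F(z)-Q_F(z).$$
Then $x\Psi=f_x+\psi_x$ for some $f\in\mathcal{F}$. By (\ref{cover}), (\ref{room}) and Lemma \ref{combine}, $e^{x\Psi}\succeq0$ if and only if $x\in\Lambda$. Moreover $\Psi(z)-\Psi(1)=z-1+O((z-1)^{m+1})$. Hence $g(s)=\Psi(e^s)-\Psi(1)$ satisfies (\ref{match}). The theorem follows from (\ref{unique}), where $\mu_x$ has mass $e^{-x\Psi(1)}[z^k]e^{x\Psi}$ at $k$.

\medskip
{\bf Proof of Theorem \ref{near}.} If $\Lambda=[0,\infty)$, take $Y=0$. Otherwise keep only those intervals $L_i$ in (\ref{cover}) that lie in $(0,\infty)$. They cover $[0,\infty)\setminus\Lambda$, since no $L_i$ contains $0$. Write $p_x^{(i)}=xp_i$. Choose $\tau>0$ with $Ee^{3\tau|Z|}<\infty$, and let $\nu_x$ be the $x$th convolution power of the law of $Z$.

We choose integers $N_i$ inductively and put $\epsilon_i=e^{-\tau N_i}$. Consider the signed measure with generating function
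$$\exp\left(x\left[p_i(\epsilon_iz^{N_i})-p_i(\epsilon_i)\right]\right).$$
Let $\gamma^{(i)}_x$ denote this measure when treating $Z+Y$, and its convolution with its reflection when treating $Z+Y-Y'$. Put $\omega_x^{(0)}=\nu_x$ and $\omega_x^{(i)}=\omega_x^{(i-1)}*\gamma_x^{(i)}$.

Fix $i$, abbreviate $N=N_i,\ \epsilon=\epsilon_i,\ k=k_i$, and let $P_j(x)=[z^j]e^{xp_i}$. The following estimates hold in both cases as $N\to\infty$, uniformly for $x\in L_i$. Let $c_j$ be the mass of $\gamma_x^{(i)}$ at $jN$. The sum $\sum2^j|P_j(x)|$ is bounded, so
$$c_j=O\big((\epsilon/2)^{|j|}\big),\qquad c_k=\epsilon^k(P_k(x)+o(1)).$$
Let $I_j=((j-\frac12)N,\,(j+\frac12)N]$. The measure $\omega_x^{(i-1)}$ has total mass one, and $\int e^{3\tau|t|}\,{\rm d}|\omega_x^{(i-1)}|(t)$ is bounded. Therefore
$$\omega_x^{(i-1)}(I_0)=1+o(1),\qquad\omega_x^{(i-1)}(I_j)=O\big(\epsilon^{3|j|/2}\big),\quad j\neq0.$$
Since $|j|+\frac32|k-j|\geq k+\frac12$ for $j\neq k$, we obtain
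$$\omega_x^{(i)}(I_k)=\sum_jc_j\,\omega_x^{(i-1)}(I_{k-j})=\epsilon^k(P_k(x)+o(1)).$$
Also, $\gamma_x^{(i)}$ tends to the unit mass at zero in total variation, uniformly for bounded $x$. We can thus choose $N_i$ so large that, in both cases,
\begin{itemize}
\item
$\omega_x^{(i)}(I_k)\leq-\beta_i$ for all $x\in L_i$, with some $\beta_i>0$;
\item
$\omega_x^{(i)}-\omega_x^{(i-1)}$ has total variation at most $2^{-i}\beta_l$ for $x\in L_l$ and $l<i$;
\item
$|p_i(\epsilon_iz^{N_i})|\leq2^{-i}\eta$ for $|z|\leq e^{\tau/2}$.
\end{itemize}

By the third condition, $\psi(z)=\sum p_i(\epsilon_iz^{N_i})$ is analytic for $|z|<e^{\tau/2}$, and $\omega_x^{(i)}$ converges in total variation to a signed measure $\mu_x$. By (\ref{cover}), $\mu_x\geq0$ for $x\in\Lambda$. By the first two conditions, $\mu_x$ gives negative mass to some interval for every other $x\geq0$. Since $1\in\Lambda$, there is a variable $Y$ with pgf $e^{\psi(z)-\psi(1)}$, and $P(Y\neq0)=1-e^{-\psi(1)}\leq\eta$. The cumulant generating function $g$ of $Z+Y$, or of $Z+Y-Y'$, is analytic for $|{\rm Re}\,s|<\tau/2$, and $\mu_x$ has Fourier transform $e^{xg(it)}$. Now apply (\ref{unique}).

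\medskip
{\bf Proof of Theorem \ref{bounded}.} Necessity is a standard argument. Let $X$ be bounded and nondegenerate. Its mgf $L$ is entire of exponential type and is not of the form $e^{cs}$. By Hadamard's theorem $L$ has a zero, say of multiplicity $q$. Let $x\in\Lambda(X)$, and let $L_x$ be the mgf of $U_x$. Since $L>0$ on the real axis, $L_x=L^x$ continues analytically along that axis. The mgf of a law is singular at each finite endpoint of its interval of convergence, so $L_x$ is entire. Comparing residues in $L_x'/L_x=xL'/L$ shows that $xq$ is an integer.

Conversely, take the least $q$ with $\Lambda\subset q^{-1}\mathbb{Z}$, and put $\Sigma=q\Lambda$. Then $q\in\Sigma$, and the elements of $\Sigma$ have greatest common divisor one. So $\Sigma$ has finitely many generators and omits only finitely many positive integers, which we call gaps. By Theorem \ref{multi} there are $\psi$ and $d\geq 1$ such that $e^{n\psi}\succeq0$ for $n\in\Sigma$, while $e^{n\psi}\succeq_d0$ fails at each gap. Adding a small positive multiple of $z$ to $\psi$ preserves this, and makes the coefficients strictly positive for nonzero $n\in\Sigma$.

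Let $f$ be the Taylor polynomial of degree $d$ of $e^\psi$, and put
$$p(z)=f(\rho z)+v_d(z),\quad\rho>0.$$
Up to degree $d$, the coefficients of $p^n$ have the signs of those of $e^{n\psi}$. As $\rho\to0$, $p^n$ tends to $(1+v_d)^n$, whose coefficients are positive in every degree from $d+1$ to $n(2d+1)$. So for small $\rho$, all coefficients of $p^n$ up to its degree are positive when $n$ is a generator, and one is negative when $n$ is a gap. These are finitely many strict inequalities. After a small perturbation of $p$ we may therefore assume that its zeros are simple, and that still $p(0)>0$.

Now $p^n\succeq0$ exactly when $n\in\Sigma$. In particular $p^q\succeq0$, so $p>0$ on $[0,\infty)$. Let $X$ have pgf $(p(z)/p(1))^q$. Its mgf has zeros of multiplicity $q$, so $\Lambda(X)\subset q^{-1}\mathbb{Z}$ by the first paragraph. By uniqueness of Fourier transforms, $n/q\in\Lambda(X)$ if and only if $p^n\succeq0$. Hence $\Lambda(X)=\Lambda$.

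\end{document}
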